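# A SHORT PROOF OF THE ITERATION BOUND FOR A MEHROTRA TYPE PREDICTOR-CORRECTOR ALGORITHM FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $O(n\log\frac1\varepsilon)$ iteration bound of Asadi and Mansouri for their feasible Mehrotra type algorithm. The constraint matrix has full row rank, and the starting point lies in the negative infinity neighborhood of the central path with a fixed parameter $0<\gamma<\frac12$. We show that each component of the right-hand side of the corrector equation is, in absolute value, at most $\frac32$ times the corresponding complementarity product. This replaces all the norm estimates of the original analysis and removes a factor of order $1/\gamma$ from the bound. The original rule for the predictor step length cannot always be satisfied. Our proof covers every step length that this rule admits, as well as an explicit choice that is always available.

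*2010 Mathematics Subject Classification.* 90C05, 90C51.

*Key words and phrases.* Linear programming, Mehrotra type algorithm, wide neighborhood, iteration bound.

## 1. Introduction

Interior-point methods (IPMs) have been a main tool of linear programming (LP) since the work of Karmarkar [4]. Kojima, Mizuno and Yoshise [5] showed that a primal-dual method can move in a wide neighborhood of the central path and remain polynomial. Most implementations add a second order term to the Newton equation, as proposed by Mehrotra [6]. The main task in a worst-case analysis of such methods is to control this term.

Salahi, Peng and Terlaky [8] proved an $O(n^2\log\frac1\varepsilon)$ bound for a safeguarded Mehrotra type method, and an $O(n\log\frac1\varepsilon)$ bound after modifying its corrector. Almeida and Teixeira [1] studied another variant and obtained a bound of order $n^4$ in the dimension. Asadi and Mansouri [2] damped the second order term of that variant by a predictor step length. Their main result [2, Theorem 3.8], with the constants that its proof gives, says that the duality gap is reduced by a factor $\varepsilon$ within

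$$
O\Big(\frac{n\Lambda^2}{\vartheta}\log\frac1\varepsilon\Big) \tag{1}
$$

iterations. Here $\gamma\in(0,\frac12)$ is the neighborhood parameter and

$$
\sigma:=\frac{\gamma}{1-\gamma},\qquad
\vartheta:=\gamma(1-\sigma),\qquad
\Lambda:=\sqrt{\frac{\sigma^2}{\gamma}-2\sigma+1}+\sqrt{\frac{1-\gamma}{2\gamma}} .
$$

The proof in [2], which is the only one we know, estimates the scaled norms of two centering residuals and of the second order term. It combines these estimates by the triangle inequality and then passes to a $1$-norm.

In this paper we replace that chain by one componentwise inequality: the right-hand side $r$ of the corrector equation satisfies $|r|\le\frac32xv$, where $x$ is the primal vector and $v$ is the dual slack. The new ingredient is that the step length rule of [2] bounds the damped second order term by $\frac12xv$ in absolute value, and not only from above. Under the assumptions of [2], recalled in Section 2, we obtain (1) with $\frac98$ in place of $\Lambda^2$.

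The other ingredients are known, and we include their proofs. Lemma 3.1 is a form of the classical estimate for products of orthogonal vectors; see Mizuno, Todd and Ye [7] and Wright [9, Chapter 5]. Its componentwise use for the affine-scaling direction, where $r=-xv$, appears in [8]. Our point is that the whole corrector can be treated in the same way. The passage from this estimate to a step length is the usual long-step calculation of [9], also used in [2]. Perturbations of the complementarity equation, measured in norm, were studied by Gondzio [3] for inexact IPMs.

Throughout, products, squares, absolute values and inequalities of vectors are understood componentwise, and $e=(1,\dots,1)^T\in\mathbb R^n$.

Section 2 states the algorithm and discusses its predictor step length. Section 3 proves the iteration bound, and Section 4 concludes.

## 2. The algorithm and its preliminaries

Let $A\in\mathbb R^{m\times n}$ have full row rank, and consider the pair

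$$
(P)\ \ \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad
(D)\ \ \max\{b^Tu:\ A^Tu+v=c,\ v\ge0\}.
$$

For a point $(x,u,v)$ put $\mu:=x^Tv/n$. The negative infinity neighborhood is

$$
\mathcal N_\infty^-(\gamma):=\{(x,u,v):\ Ax=b,\ A^Tu+v=c,\ x>0,\ v>0,\ xv\ge\gamma\mu e\}.
$$

We assume that $0<\gamma<\frac12$ and that a point of $\mathcal N_\infty^-(\gamma)$ is given.

Both search directions come from the uniquely solvable system

$$
A\Delta x=0,\qquad A^T\Delta u+\Delta v=0,\qquad v\Delta x+x\Delta v=r. \tag{2}
$$

The predictor $(\Delta x^a,\Delta u^a,\Delta v^a)$ is its solution for the right-hand side $\mu e-xv$. Write $h:=\Delta x^a\Delta v^a$. In [2], the predictor step length is the largest $\alpha_a\in[0,1]$ with

$$
\alpha_ah\le\tfrac12xv,\qquad (x+\alpha_a\Delta x^a)(v+\alpha_a\Delta v^a)\ge\mu e. \tag{3}
$$

This is the form used in the proof of [2, Lemma 3.4]. The rule is displayed in [2] as

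$$
\alpha_ah\le\tfrac12xv,\qquad (x+\Delta x^a)(v+\Delta v^a)\ge\mu e. \tag{3$'$}
$$

We treat both forms, and we also allow any $\alpha_a\in[0,1]$ with

$$
\alpha_a|h|\le\tfrac12xv. \tag{4}
$$

The corrector $(\Delta x,\Delta u,\Delta v)$ solves (2) with

$$
r:=\sigma\mu e-xv-\alpha_ah, \tag{5}
$$

and we put $(x(\alpha),u(\alpha),v(\alpha)):=(x,u,v)+\alpha(\Delta x,\Delta u,\Delta v)$.

**Algorithm 1.**

**Input:** $\gamma\in(0,\frac12)$, $\varepsilon>0$ and $(x,u,v)\in\mathcal N_\infty^-(\gamma)$.

**While** $x^Tv\ge\varepsilon$:

- (a) Compute the predictor, and choose $\alpha_a\in[0,1]$ satisfying (3), (3′) or (4).
- (b) Compute the corrector from (2) and (5).
- (c) Find the largest $\bar\alpha\in[0,1]$ with $(x(\bar\alpha),u(\bar\alpha),v(\bar\alpha))\in\mathcal N_\infty^-(\gamma)$, and move to this point.

The first two equations of (2) give $e^Th=0$ and $\Delta x^T\Delta v=0$. Consequently

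$$
x(\alpha)v(\alpha)=xv+\alpha r+\alpha^2\Delta x\Delta v,\qquad
\mu(\alpha):=\frac{x(\alpha)^Tv(\alpha)}n=(1-\alpha+\alpha\sigma)\mu. \tag{6}
$$

Two comments relate this formulation to [2].

1. Every run of the algorithm of [2] is a run of Algorithm 1. We include (4) because (3) and (3′) may have no solution. For example, take $A=(2,-1)$, $b=1$, $x=(1,1)^T$, $u=0$ and $v=c=(1,3)^T$. Then $\mu=2$, $\Delta x^a=-\frac1{13}(1,2)^T$ and $\Delta v^a=\frac1{13}(14,-7)^T$. After a predictor step $t\in[0,1]$, the first product is $1+t-\frac{14}{169}t^2<\mu$. In contrast, (4) always holds when $\alpha_a$ is the minimum of $1$ and the numbers $x_iv_i/(2|h_i|)$ with $h_i\ne0$.

2. The condition $\gamma<\frac12$ loses nothing. For $\frac12\le\gamma<1$ we have $\sigma\ge1$, so by (6) the gap never decreases.

## 3. Analysis of the algorithm

In the three lemmas, $(x,u,v)\in\mathcal N_\infty^-(\gamma)$ is the current iterate.

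**Lemma 3.1.** *For any right-hand side $r$, the solution of (2) satisfies $4xv\,\Delta x\Delta v\le r^2$. If $|r|\le\frac32xv$, then $\Delta x\Delta v\ge-\frac9{16}n\mu e$.*

*Proof.* The first claim is the identity $r^2-4xv\,\Delta x\Delta v=(v\Delta x-x\Delta v)^2$. If $|r|\le\frac32xv$, it gives $\Delta x\Delta v\le\frac9{16}xv$. By orthogonality,

$$
\Delta x_i\Delta v_i=-\sum_{j\ne i}\Delta x_j\Delta v_j\ge-\tfrac9{16}n\mu. \qquad\square
$$

**Lemma 3.2.** *For $\alpha_a\in[0,1]$, each of (3) and (3′) implies (4).*

*Proof.* Put $a:=\alpha_a$ and $d:=\mu e-xv$. The second inequality of (3′) says that $h\ge0$. If $d=0$, then Lemma 3.1 gives $h\le0$. In either case $e^Th=0$ forces $h=0$, and (4) holds.

So assume (3) and $d\ne0$. Expanding the second inequality of (3) gives

$$
a^2h\ge(1-a)d. \tag{7}
$$

Since $e^Td=0$, some $d_i$ is positive, and (7) shows that $a>0$ and $h_i\ge0$. The first inequality of (3) and Lemma 3.1 give

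$$
(ah_i)^2\le x_iv_ih_i\le\tfrac14d_i^2 .
$$

Hence $(1-a)d_i\le a^2h_i\le\frac a2d_i$, that is, $1-a\le\frac a2$. As $d\ge-xv$, inequality (7) now yields $a^2h\ge-\frac a2xv$. Dividing by $a$ gives the lower bound in (4). The upper bound is part of (3). $\square$

**Lemma 3.3.** *The step length $\bar\alpha$ in Algorithm 1 exists and is at least $\alpha_0:=\dfrac{8\gamma}{9n}$.*

*Proof.* Since $\sigma\le2\gamma$, we have $0\le\sigma\mu e\le2xv$, which means that

$$
|\sigma\mu e-xv|\le xv .
$$

By Lemma 3.2, condition (4) holds. Thus $|r|\le\frac32xv$, and Lemma 3.1 gives $\Delta x\Delta v\ge-\frac9{16}n\mu e$.

For $0\le\alpha\le\frac23$, the inequalities $\alpha_ah\le\frac12xv$ and $xv\ge\gamma\mu e$ give

$$
xv+\alpha r\ge\big(1-\tfrac32\alpha\big)\gamma\mu e+\alpha\sigma\mu e .
$$

Using (6) and $(1-\gamma)\sigma=\gamma$, we obtain

$$
x(\alpha)v(\alpha)-\gamma\mu(\alpha)e\ \ge\ \alpha\Big(\frac{\gamma\mu}2e+\alpha\,\Delta x\Delta v\Big). \tag{8}
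$$

The right-hand side is nonnegative on $[0,\alpha_0]\subset[0,\frac23]$. Since $\mu(\alpha)>0$, no component of $x(\alpha)$ or $v(\alpha)$ vanishes on $[0,\alpha_0]$, so all of them stay positive. The linear constraints are preserved by (2). Therefore the step $\alpha_0$ is admissible in (c).

Finally, $\mu(\alpha)>0$ on $[0,1]$, so the admissible steps are described by the closed conditions $x(\alpha)\ge0$, $v(\alpha)\ge0$ and $x(\alpha)v(\alpha)\ge\gamma\mu(\alpha)e$. Hence a largest one exists. $\square$

**Theorem 3.4.** *Let $A$ have full row rank, let $0<\gamma<\frac12$, and start Algorithm 1 in $\mathcal N_\infty^-(\gamma)$. Then the normalized gap $\mu_k$ after $k$ iterations satisfies*

$$
\mu_k\le\Big(1-\frac{8\vartheta}{9n}\Big)^k\mu_0,\qquad \vartheta=\frac{\gamma(1-2\gamma)}{1-\gamma}.
$$

*In particular, $\mu_k\le\varepsilon\mu_0$ once $k\ge\frac{9n}{8\vartheta}\log\frac1\varepsilon$, and the stopping test $x^Tv<\varepsilon$ is met once $k>\frac{9n}{8\vartheta}\log\frac{n\mu_0}\varepsilon$.*

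*Proof.* By (6) and Lemma 3.3, each iteration multiplies $\mu$ by

$$
1-\bar\alpha(1-\sigma)\le1-\frac{8\vartheta}{9n}\le\exp\Big(-\frac{8\vartheta}{9n}\Big). \qquad\square
$$

To compare with (1), note that $\sigma^2/\gamma-2\sigma+1=1-\gamma+(\sigma-\gamma)^2/\gamma$. Both radicands in $\Lambda$ therefore exceed $\frac12$, and

$$
\Lambda^2>\frac12+1+\frac{1-\gamma}{2\gamma}=1+\frac1{2\gamma}>2. \tag{9}
$$

Thus Theorem 3.4 contains [2, Theorem 3.8], including its dependence on $\gamma$.

**Remark 3.5.** This remark is not needed for Theorem 3.4. The estimates in [2] use (3) only through the weaker conditions

$$
\alpha_ah\le\tfrac12xv,\qquad \alpha_a^2h\ge-xv .
$$

If these are taken as the rule for $\alpha_a\in[0,1]$, the componentwise argument still proves (1).

Indeed, put $g_i:=\max\{-h_i,0\}$. If $h_i\ge0$, then $|r_i|\le\frac32x_iv_i$ as before. If $h_i<0$, then

$$
r_i^2\le2(x_iv_i)^2+2\alpha_a^2h_i^2\le2(x_iv_i)^2+2x_iv_ig_i .
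$$

Lemma 3.1 therefore gives $\Delta x\Delta v\le\frac9{16}xv+\frac12g$. Applied to the predictor, it also gives

$$
e^Tg=\sum_{h_i>0}h_i\le\sum_{i=1}^n\frac{(\mu-x_iv_i)^2}{4x_iv_i}
=\frac14\Big(\sum_{i=1}^n\frac{\mu^2}{x_iv_i}-n\mu\Big)\le\frac{n\mu}4\Big(\frac1\gamma-1\Big).
$$

Orthogonality and (9) yield

$$
\Delta x\Delta v\ge-\Big(\frac7{16}+\frac1{8\gamma}\Big)n\mu e\ge-\tfrac12\Lambda^2n\mu e .
$$

Inequality (8) used only the upper bound on $\alpha_ah$, so it now gives $\bar\alpha\ge\gamma/(n\Lambda^2)$. Each iteration multiplies $\mu$ by at most $1-\vartheta/(n\Lambda^2)$, which proves (1).

## 4. Concluding remarks

For $0<\gamma<\frac12$, the centering residual in the corrector equation is at most $xv$ in absolute value, and the rule of [2] makes the damped second order term at most $\frac12xv$. These two facts and the orthogonality of the primal and dual directions give a step length of at least $8\gamma/(9n)$. The resulting bound on the number of iterations needed to reduce the gap by a factor $\varepsilon$ is $O\big(\frac{n}{\gamma(1-2\gamma)}\log\frac1\varepsilon\big)$, with an absolute implied constant. Condition (4) has the same guarantee and can be met at every iterate by a ratio test. We have not tested this choice numerically.
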